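\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{On the Mean Field Limit of Floating Gossip:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Floating Gossip is a scheme, due to Rizzo, Perez Palma, Ajmone Marsan and
Mancuso, in which moving users train machine learning models by exchanging
them within a given zone. Its analysis rests on one theorem: at the mean field
limit, the availability of an observation solves a delay differential equation,
whose solution also gives the rate at which models incorporate observations.

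We prove this theorem, for the population model in which it is formulated,
from the strong law of large numbers and one linear inequality. The proof
needs no general mean field theorem, no functional limit theorem, no
truncation of the rates and no Gronwall lemma. From the same inequality we
also deduce that the predicted mean availability has relative error $O(1/n)$
in a zone with $n$ model instances, even when a single node records the
observation.
\end{abstract}

\section{Introduction}

Device-to-device links let mobile users learn about their surroundings without
a server. Each user trains a model on its own observations, and passes the
model to the users it meets. Floating Gossip (FG), introduced by Rizzo
\emph{et al.}~\cite{rizzo}, does this by combining Gossip
Learning~\cite{ormandi} with Floating Content~\cite{hyytia}.

How much such a system learns depends on how fast one observation spreads.
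The main result of~\cite{rizzo}, its Theorem~1, describes the spread by a
delay differential equation (DDE). The results of that paper on model
staleness and learning capacity are expressed through the solution of this
equation. The theorem is obtained there by computing a drift, and then invoking
a convergence theorem for population Markov chains~\cite{kolesnichenko}. That
theorem concerns ordinary differential equations. It does not apply as stated,
because merging delays make the number of nodes that hold an observation
non-Markovian.

In this paper we give a direct proof. A Poisson process stays within
$K+\varepsilon u$ of its mean at all times $u$, for a finite random constant
$K$. This bound can be used at any random time, so the noise can be treated
like the drift. In an exponentially weighted norm, the error is then at most a
small term plus two thirds of itself. Our contributions are as follows.
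\begin{itemize}
\item We prove a pathwise error bound that holds for every size of the zone
(Lemma~\ref{lem:main}).
\item We deduce Theorem~1 of~\cite{rizzo}, with almost sure uniform
convergence, convergence of the mean, and the formula for the incorporation
rate (Theorem~\ref{th:main}). We also allow the number of nodes that record
the observation to grow with the zone.
\item As a supplement, not needed for the main theorem, we bound the relative
error (Theorem~\ref{th:rel}). This is the informative quantity when few nodes
record the observation, because the availability is then small.
\end{itemize}

\section{Related Work}

Mean field analysis was applied to gossip among mobile nodes by Chaintreau
\emph{et al.}~\cite{chaintreau}. Three lines of work bear on the proof of such
limits.

First, for Markov chains, the classical argument is due to
Kurtz~\cite[Ch.~11, Thm.~2.1]{ek}; see~\cite{britton} for an account in the
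setting of epidemics. It writes the chain in terms of time-changed Poisson
processes, and truncates or stops it to make the rates bounded. It then applies
a uniform law of large numbers and Gronwall's lemma, and finally removes the
truncation.

Second, DDE limits of processes with delays are known. Schlicht and
Winkler~\cite{schlicht} treat the first moment, and Bortolussi and
Hillston~\cite{bortolussi} treat population models with deterministic delays.
Gupta \emph{et al.}~\cite{gupta} discretize time, and assume smooth rates with
compact support. For queues with delayed information, Pender
\emph{et al.}~\cite{pender} and Doldo and Pender~\cite{doldo} pass through a
Brownian strong approximation of the Poisson processes.

Third, Armbruster and Beck~\cite{armbruster} give an elementary proof for an
epidemic model, through differential inequalities for two moments. Their model
has no delay, and their convergence is in mean square.

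The closest argument to ours is that of Kurtz. We keep his representation, in
the form with delays given by Anderson~\cite[Eq.~(16)]{anderson}, and replace
the remaining steps by one inequality. Its ingredients are also classical. The
weighted norm is Bielecki's~\cite{bielecki}, affine envelopes of counting
processes are a basic tool of network calculus~\cite{cruz,yaron}, and the tail
estimate used for Theorem~\ref{th:rel} is Kingman's martingale
bound~\cite{kingman}. What we add is their combination into a short proof, and
the resulting error bounds for FG.

\section{Floating Gossip---System Model}

\subsection{How does the scheme work?}

Nodes cross a Replication Zone (RZ) of area $A$. Each node subscribes to at
most $W$ of $M$ models, and enters the RZ with an untrained, or
\emph{default}, instance of each. Observations for a model are generated as a
Poisson process of rate $\lambda$. Each is recorded by $\Lambda$ nodes, which
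train their instances on it. In~\cite{rizzo}, $1\le\Lambda\le W$.

Two nodes in contact exchange instances after a setup time $t_0>0$, and a node
takes part in one exchange at a time. A receiver with a default instance
copies the one it receives. Any other receiver merges the two, and the result
contains the observations of both. Nodes drop their instances when they leave
the RZ.

\subsection{Some definitions}

We follow the notation of~\cite{rizzo}. The RZ contains $N$ nodes on average,
and nodes leave it at rate $\alpha$. The subscription probability is
$w=\min(W/M,1)$. The \emph{model availability} $a$ is the fraction of nodes
with a non-default instance, and $b$ is the probability that a node is busy in
an exchange. An exchange lasts $T_S=T_S(a)$ on average, and a transfer succeeds
with probability $S=S(a)$. The mean training and merging delays, queueing
included, are $d_I>0$ and $d_M>0$. We abbreviate
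\begin{gather*}
n=\lceil aN\rceil,\qquad \tau_0=d_I+d_M,\\
\beta=\frac{bSw^2}{T_S},\qquad \mu=\frac{\alpha w}{N}.
\end{gather*}
Lemmas~1--3 of~\cite{rizzo} compute $a$, $b$, $S$, $T_S$, $d_I$ and $d_M$. The
theorem takes these numbers as coefficients, and our proof does not depend on
how they are computed.

\begin{definition}
\textit{Fix a model and an observation. A holder is a node whose instance
contains the observation, and $Z(\tau)$ is the number of holders when the
observation has age $\tau$. The observation availability is
$o_A(\tau)=\min(Z(\tau)/n,1)$.}
\end{definition}

The minimum only ensures that $o_A$ is a probability. Our main estimate is for
$Z$ itself.

\subsection{Modeling assumptions}
\label{ss:model}

The theorem concerns the population model used in the appendix
of~\cite{rizzo}. We spell out its assumptions.
\begin{itemize}
\item Model diffusion is in steady state, so the above parameters are constant
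in time.
\item Mixing is homogeneous. Ends of exchanges and exits are Poisson events,
and involve nodes drawn independently and uniformly.
\item Delays equal their means. A merge that brings the observation to a
non-holder adds one holder, $d_M$ time units later.
\item As the initial condition of the theorem prescribes, $Z=0$ before $d_I$
and $Z=\Lambda$ on $[d_I,\tau_0]$.
\item The spread of an observation is independent of the generation times.
Its expiry or eviction is accounted for separately in~\cite{rizzo}, and plays
no role here.
\end{itemize}

Exchanges end at rate $Nb/(2T_S)$, and each has two directions. A transfer
needs two subscribers and must succeed, so transfer opportunities occur at rate
$N\beta$. The sender is a holder with probability $Z/N$. The receiver has a
default instance with probability $1-a$, and a non-default one lacking the
observation with probability $a(1-o_A)$. Subscribers leave at rate $\alpha w$.
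(The factors $w^2$ and $w$ are placed as in the theorem of~\cite{rizzo}.)
Hence copies, starts of merges and exits of holders have rates
\[
\beta(1-a)Z,\qquad \beta a\,\varphi(Z),\qquad \mu Z,
\]
where $\varphi(x)=x\max(1-x/n,0)$. Note that $\varphi(0)=0$, and that the
slope of $\varphi$ on $[0,\infty)$ lies in $[-1,1]$.

For a nonnegative path $f$, define the integrated rates to be zero for
$\tau\le\tau_0$, and afterwards
\begin{align*}
U_1^f(\tau)&=\beta(1-a)\int_{\tau_0}^{\tau}f(s)\,ds,\\
U_2^f(\tau)&=\beta a\int_{\tau_0}^{\tau}\varphi\bigl(f(s-d_M)\bigr)\,ds,\\
U_3^f(\tau)&=\mu\int_{\tau_0}^{\tau}f(s)\,ds.
\end{align*}
Let $h(\tau)=0$ for $\tau<d_I$, and $h(\tau)=\Lambda$ otherwise. As
usual~\cite{ek,anderson}, the process with these rates is defined by
\begin{equation}\label{eq:Z}
Z=h+\Pi_1(U_1^Z)+\Pi_2(U_2^Z)-\Pi_3(U_3^Z),
\end{equation}
where $\Pi_1,\Pi_2,\Pi_3$ are independent Poisson processes of rate one, the
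same for every $A$. Equation~\eqref{eq:Z} determines a nonnegative,
right-continuous $Z$, one jump at a time. After $k$ jumps the total rate is at
most $(\beta+\mu)(\Lambda+k)$. Since $\sum_k1/(\Lambda+k)=\infty$, almost surely
the jumps do not accumulate.

The \emph{stability condition} of~\cite{rizzo} requires that nodes sustain
their computing load, and that the mean delays not exceed the mean sojourn time
$N/\alpha$. As $d_I$ is at least the fixed training time $T_T$, it gives
$\mu\le1/T_T$. Moreover, an exchange in a contact of duration $t_c$ lasts at
least $\min(t_c,t_0)$. Therefore
\begin{equation}\label{eq:ell}
\beta+\mu\le\ell:=\frac1{\E\min(t_c,t_0)}+\frac1{T_T},
\end{equation}
and $\ell$ does not depend on $A$. This bound and the finiteness of the delays
are all that we use from stability.

The \emph{mean field limit} is taken along a sequence of areas $A\to\infty$,
with $n\to\infty$ and $W$ fixed. The coefficients and delays may vary along the
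sequence.

\section{Mean Field Analysis of Floating Gossip}

We begin with the two quantities that the theorem relates.

\begin{definition}
\textit{Consider the mean number of observations with age in
$(\tau,\tau+\Delta)$ in a randomly chosen non-default instance. The
incorporation rate $R_A(\tau)$ is the limit, as $\Delta\downarrow0$, of this
number divided by $\Delta$.}
\end{definition}

\begin{definition}
\textit{The mean field availability $o$ solves, for $\tau>\tau_0$,}
\begin{multline}\label{eq:dde}
o'(\tau)=\frac{bSw^2}{T_S}\Bigl[(1-a)\,o(\tau)\\
+a\,o(\tau-d_M)\bigl(1-o(\tau-d_M)\bigr)\Bigr]-\frac{\alpha w}{N}\,o(\tau),
\end{multline}
\textit{with initial condition}
\begin{equation}\label{eq:ic}
o(\tau)=\begin{cases}
0,&\tau<d_I,\\
\Lambda/\lceil aN\rceil,&d_I\le\tau\le d_I+d_M.
\end{cases}
\end{equation}
\textit{A finite horizon $T$ is admissible if $0\le o\le1$ on $[0,T]$.}
\end{definition}

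On each successive interval of length $d_M$, \eqref{eq:dde} is a linear
equation with a known forcing term. So it has exactly one solution that is
continuous on $[d_I,\infty)$. As in~\cite{rizzo}, this solution depends on $A$
through its coefficients and initial value.

\subsection{A pathwise error bound}

Put $z=no$. Up to an admissible horizon $T$, \eqref{eq:dde} and~\eqref{eq:ic}
integrate to
\begin{equation}\label{eq:z}
z=h+U_1^z+U_2^z-U_3^z,
\end{equation}
which is~\eqref{eq:Z} with $u$ in place of $\Pi_i(u)$. For $\varepsilon>0$, let
$K_\varepsilon$ be the smallest number such that
\begin{equation}\label{eq:env}
|\Pi_i(u)-u|\le K_\varepsilon+\varepsilon u
\qquad(u\ge0,\ i=1,2,3).
\end{equation}
By the strong law of large numbers, $\Pi_i(u)/u\to1$. Hence, almost surely,
every $K_\varepsilon$ is finite. It does not depend on $A$. We measure paths by
\[
\norm{f}=\sup_{0\le\tau\le T}e^{-3\ell\tau}|f(\tau)|.
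\]

\begin{lemma}\label{lem:main}
Let~\eqref{eq:ell} hold, let $T$ be admissible, and let $0<\varepsilon\le1$.
Then $\norm{z}\le\frac32\Lambda$, and
\[
\norm{Z-z}\le9K_\varepsilon+2\varepsilon\Lambda.
\]
\end{lemma}

\begin{proof}
Two nonnegative paths $f,g$ differ by at most $e^{3\ell s}\norm{f-g}$, both at
time $s$ and at time $s-d_M$. Since $\varphi$ is $1$-Lipschitz and
$\beta+\mu\le\ell$, integration gives
\begin{equation}\label{eq:third}
\sum_i\bigl|U_i^f(\tau)-U_i^g(\tau)\bigr|\le\tfrac13e^{3\ell\tau}\norm{f-g}.
\end{equation}
With $g=0$, this and~\eqref{eq:z} give $\norm{z}\le\Lambda+\frac13\norm{z}$,
which is the first claim. Now subtract~\eqref{eq:z} from~\eqref{eq:Z}, and
use~\eqref{eq:env} at $u=U_i^Z$:
\[
|Z-z|\le3K_\varepsilon+\varepsilon\sum_iU_i^Z+\sum_i\bigl|U_i^Z-U_i^z\bigr|.
\]
Apply~\eqref{eq:third} to both sums. As
$\norm{Z}\le\frac32\Lambda+\norm{Z-z}$,
\begin{align*}
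\norm{Z-z}&\le3K_\varepsilon+\tfrac{\varepsilon}{3}\norm{Z}+\tfrac13\norm{Z-z}\\
&\le3K_\varepsilon+\tfrac{\varepsilon}{2}\Lambda+\tfrac23\norm{Z-z}.
\end{align*}
Both paths are bounded on $[0,T]$, so we may move the last term to the left.
\end{proof}

\subsection{Observation availability and incorporation rate}

The next result is Theorem~1 of~\cite{rizzo}, including the almost sure
convergence on finite horizons asserted in its proof. The last sentence is an
extension.

\begin{theorem}\label{th:main}
Let the stability condition hold, let $\Lambda\le W$, and let $T<\infty$. At
the mean field limit, the observation availability is the solution $o$
of~\eqref{eq:dde}--\eqref{eq:ic}, and the incorporation rate is $\lambda o$.
That is, uniformly in $\tau\in[0,T]$,
\begin{gather*}
o_A(\tau)-o(\tau)\to0\quad\text{almost surely},\\
\E o_A(\tau)-o(\tau)\to0,\qquad R_A(\tau)/\lambda-o(\tau)\to0.
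\end{gather*}
The same holds for any $\Lambda=\Lambda(A)\le n$, provided that $T$ is
admissible for all large $A$.
\end{theorem}

The convergence follows on dividing the bound of Lemma~\ref{lem:main} by $n$.
The details are in Appendix~\ref{app:main}.

The proviso in the extension only asks that $o$ be a probability, which the DDE
alone does not ensure. For example, if $\mu=\beta(1-a)$ and $\Lambda=n/2$, then
$o(\tau_0+d_M)=\frac12+\frac14\beta ad_M$. When $\beta ad_M>2$, no availability
can approach this value.

\begin{remark}
One may prefer to allow copies and exits during $[d_I,\tau_0]$, by starting
$U_1$ and $U_3$ at $d_I$. The same proofs apply, and the constant
in~\eqref{eq:ic} is multiplied by $e^{(\beta(1-a)-\mu)(\tau-d_I)}$.
\end{remark}

\section{Accuracy in a Finite FG System}

When $\Lambda$ is proportional to $n$, Theorem~\ref{th:main} identifies a
nonzero limiting behavior. When $\Lambda$ is bounded, Lemma~\ref{lem:main}
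shows that $o=O(1/n)$ on $[0,T]$, so a small absolute error says little. In
fact the availability is then small for a reason that does not involve the
population model at all.

\begin{prop}\label{prop:double}
In the FG protocol itself, with any mobility and any queueing delays, an
observation of age $\tau$ has at most $\Lambda2^{1+\tau/t_0}$ holders.
\end{prop}

\begin{proof}
Changing partner takes a setup time $t_0$. So in each interval
$[kt_0,(k+1)t_0)$ a node transfers data with at most one partner, and the number
of nodes that the observation has reached at most doubles.
\end{proof}

Thus, for $\Lambda\le W$, the difference between the availability and $o$
vanishes for the protocol too, simply because both tend to zero. The following
result shows that in the population model the DDE is also accurate on the scale
of $o$ itself.

\begin{theorem}\label{th:rel}
Let the stability condition hold, and let $T\ge d_I$ be admissible. There is a
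constant $C$, depending only on $\ell$ and $T$, such that
\begin{align}
\E\sup_{d_I\le\tau\le T}\left|\frac{o_A(\tau)}{o(\tau)}-1\right|^2
&\le\frac{C}{\Lambda},\label{eq:relpath}\\
\sup_{d_I\le\tau\le T}\left|\frac{\E o_A(\tau)}{o(\tau)}-1\right|
&\le\frac{C\sqrt{\Lambda}}{n}.\label{eq:relmean}
\end{align}
The bound~\eqref{eq:relmean} also holds for the relative error of $\lambda o$
as an estimate of $R_A$.
\end{theorem}

The proof is in Appendix~\ref{app:rel}. By~\eqref{eq:relpath}, a single
trajectory follows the DDE as soon as $\Lambda$ is large, however small
$\Lambda/n$ may be. By~\eqref{eq:relmean}, the mean availability and the
incorporation rate follow it for every $\Lambda$, including $\Lambda=1$.

\section{Conclusions}

We have derived the mean field equation of Floating Gossip from one pathwise
inequality, in which the merging delay requires no separate treatment. The
same inequality yields relative error bounds in finite systems. These results
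concern finite horizons and the population model of~\cite{rizzo}. How closely
that model describes a given mobility pattern, with random queueing delays, is
a separate question, which Rizzo \emph{et al.} study by simulation and which we
have not addressed.

\appendices

\section{Derivation of Theorem~\ref{th:main}}
\label{app:main}

\emph{Convergence.} Let $T$ be admissible. Since $o\le1$, we have
$|o_A-o|\le|Z-z|/n$. Since $\Lambda\le n$, Lemma~\ref{lem:main} gives
\[
\sup_{\tau\le T}|o_A(\tau)-o(\tau)|
\le e^{3\ell T}\left(\frac{9K_\varepsilon}{n}+2\varepsilon\right).
\]
Let $n\to\infty$, and then $\varepsilon\to0$. The left side tends to zero almost
surely. It is at most one, so its mean also tends to zero.

\emph{Incorporation rate.} The ages of observations have intensity $\lambda$,
and a random instance contains one of age $s$ with probability $\E o_A(s)$. This
function is right-continuous, by bounded convergence. Therefore
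\begin{equation}\label{eq:R}
R_A(\tau)=\lim_{\Delta\downarrow0}\frac{\lambda}{\Delta}
\int_\tau^{\tau+\Delta}\E o_A(s)\,ds=\lambda\,\E o_A(\tau).
\end{equation}

\emph{Admissibility for $\Lambda\le W$.} Up to any admissible horizon,
\eqref{eq:dde} gives $z'\ge-\ell z$, and so
\begin{equation}\label{eq:lower}
z(\tau)\ge\Lambda e^{-\ell\tau}\qquad(\tau\ge d_I).
\end{equation}
For large $A$ we have $2\Lambda e^{3\ell T}\le n$. Let $T'$ be the largest
admissible horizon in $[0,T]$. If $T'<T$, then $T'\ge\tau_0$, and
\eqref{eq:lower} and Lemma~\ref{lem:main} give
$0<z(T')\le\frac32\Lambda e^{3\ell T}<n$. By continuity a larger horizon is
admissible, a contradiction. Hence $T$ is admissible.\hfill$\square$

\section{Derivation of Theorem~\ref{th:rel}}
\label{app:rel}

Below, $C$ denotes constants that depend only on $\ell$ and $T$. We use two
textbook facts. A nonnegative right-continuous martingale of mean one ever
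exceeds $x$ with probability at most $1/x$. A Poisson process $\Pi$ of rate one
satisfies Wald's identity $\E\Pi(U)=\E U$ at every stopping time $U$.

\emph{Trajectories.} For $0<\varepsilon\le1$ and $\theta=\pm\varepsilon$,
\[
\exp\bigl(\theta(\Pi_i(u)-u)-(e^\theta-1-\theta)u\bigr)
\]
is a martingale of mean one, and $e^\theta-1-\theta\le\varepsilon^2$. If
$\varepsilon K_\varepsilon>y$, one of these six martingales exceeds $e^y$. So
$\Pr(\varepsilon K_\varepsilon>y)\le6e^{-y}$, and
$\E K_\varepsilon^2\le12/\varepsilon^2$. Lemma~\ref{lem:main} with
$\varepsilon=\Lambda^{-1/2}$ now gives
\begin{equation}\label{eq:L2}
\E\norm{Z-z}^2\le C\Lambda.
\end{equation}
Together with~\eqref{eq:lower} and $|o_A-o|\le|Z-z|/n$, this
proves~\eqref{eq:relpath}.

\emph{Means.} We have $|Z^2-z^2|\le(Z-z)^2+2z|Z-z|$ and $z\le C\Lambda$. Thus,
by~\eqref{eq:L2},
\[
\eta:=\frac1n\sup_{\tau\le T}\E\bigl|Z(\tau)^2-z(\tau)^2\bigr|
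\le\frac{C\Lambda^{3/2}}{n}.
\]
The function $x-\varphi(x)=\min(x^2/n,x)$ has slope in $[0,2x/n]$, so its values
at $Z$ and $z$ differ by at most $|Z^2-z^2|/n$. Writing $m=\E Z$, we get
\begin{equation}\label{eq:phi}
|\E\varphi(Z)-\varphi(z)|\le|m-z|+\eta\quad\text{on }[0,T].
\end{equation}

Fix $i$ and $\tau$. Solving~\eqref{eq:Z} jump by jump decides whether
$U_i^Z(\tau)\le u$ from $\Pi_i$ on $[0,u]$ and the other two Poisson processes.
Hence $U_i^Z(\tau)$ is a stopping time for $\Pi_i$, once those two independent
processes are included in the initial information. Wald's identity gives
\[
m=h+\E U_1^Z+\E U_2^Z-\E U_3^Z,
\]
and all terms are bounded on $[0,T]$ by~\eqref{eq:L2}. Subtract~\eqref{eq:z},
use~\eqref{eq:phi}, and integrate as in~\eqref{eq:third}. This yields
$\norm{m-z}\le\frac13(\norm{m-z}+\eta)$, that is, $\norm{m-z}\le\eta/2$.

Finally, since $0\le z\le n$,
\[
0\le Z-no_A=\max(Z-n,0)\le|Z^2-z^2|/n.
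\]
So $|n\,\E o_A-z|\le|m-z|+\eta\le C\Lambda^{3/2}/n$. Dividing by $z$ and
using~\eqref{eq:lower} proves~\eqref{eq:relmean}. The claim on $R_A$ follows
from~\eqref{eq:R}.\hfill$\square$

\end{document}
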